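# The shape of stopping time operators for the discounted Markov game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping time τ for a finite discounted two-person zero-sum Markov game defines an operator $U_\tau$, which sends a final payoff to the value of the stopped game. We ask which maps arise when τ is nonzero and may depend on the whole history of states. If the final payoff in one state runs through a compact interval, one obtains exactly the nondecreasing contractions whose derivative has finite q-variation for some q. For given numbers of states and actions, q can be taken of order 1/(1−β), where β is the discount factor. A game with ten states shows that this order is sharp.

For each n, one game with perfect information reproduces any given operator $U_\tau$ of an n-state game, and any given monotone contraction on the n-cube with Hölder continuous derivative. Here its discount factor must be close enough to 1, and two extra final payoffs are held constant. At the fixed point there is a further restriction. In one variable we determine all germs that occur there with one-sided slopes in (0,1).

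## 1. Introduction and notations

Two players, $P_1$ and $P_2$, control a system with states $S=\{1,\dots,N\}$. In state x they simultaneously choose actions $k\in K_x$ and $\ell\in L_x$ from finite nonempty sets. Then $P_2$ pays $r(x,k,\ell)$ to $P_1$, and the next state is y with probability $p(y|x,k,\ell)$. Payments are discounted by a factor $0\le\beta<1$. The value of this game (Shapley [14]) is written $v_\beta$. The game has *perfect information* if in every state one of the players has only one action.

A *stopping time* is a map $\tau:S^\infty\to\{0,1,\dots,\infty\}$ such that the states $x_0,\dots,x_n$ decide whether $\tau=n$. It is *nonzero* if it never equals 0. For a final payoff $v\in\mathbb R^N$ put

$$U_\tau v(x)=\sup_\pi\inf_\rho E\Big[\sum_{n<\tau}\beta^n r(X_n,k_n,\ell_n)+\beta^\tau v(X_\tau)\ \Big|\ X_0=x,\pi,\rho\Big].$$

Here π and ρ are strategies of $P_1$ and $P_2$, and the last term is 0 if $\tau=\infty$.

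Shapley's argument, applied to the countable set of state histories, gives $U_\tau v(x)=W_{(x)}(v)$, where $(W_h)$ is the unique bounded solution of the following equations. Let h be a history ending in x, on which τ has not stopped earlier. If τ stops at h, then $W_h=v(x)$. Otherwise

$$W_h=\operatorname{val}\Big[r(x,k,\ell)+\beta\sum_y p(y|x,k,\ell)\,W_{hy}\Big],\tag{1}$$

where val is the value of the matrix game.

Van der Wal [15] introduced these operators for games, after Wessels [16] had done so for Markov decision processes. He proved that for nonzero τ the operator $U_\tau$ is a monotone contraction in the supnorm with fixed point $v_\beta$, and he derived successive approximation algorithms from special stopping times. Our question is the converse one: *which monotone contractions are operators $U_\tau$?*

With one player, $U_\tau$ is convex. For bounded τ, and for the transition memoryless stopping times of [15], it is semialgebraic (compare Bolte, Gaubert and Vigeral [5]). Directional derivatives of the value of a finite game were studied by Attia, Oliu-Barton and Saona [3].

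Representation theorems are known for $\tau\equiv1$. Kolokoltsov [12], building on Evans [7], showed that every monotone additively homogeneous map is a one-step operator if infinite action sets are allowed; see also Akian, Gaubert and Hochart [1]. Finite action sets suffice for piecewise affine maps (Ovchinnikov [13], Allamigeon, Gaubert and Skomra [2]). In these results the map is built into the game. Below, the game is finite and the map is built into the stopping time. A related theorem for one player, concerning policies rather than operators, is that of Boldrin and Montrucchio [4].

Our answer uses the *q-variation* of a function φ on an interval. For $q\ge1$ this is the supremum of $(\sum_i|\varphi(s_{i+1})-\varphi(s_i)|^q)^{1/q}$ over finite increasing sequences. Let $\mathcal V_q(I)$ be the class of primitives of functions with finite q-variation on the compact interval I. These classes increase with q. Lipschitz functions that are convex or semialgebraic lie in $\mathcal V_1$.

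Section 2 introduces the systems of equations used in all the proofs. In section 3 we show that $U_\tau$ belongs to $\mathcal V_q$ along every segment, with q of order 1/(1−β). Section 4 constructs a universal game and proves the converse. Section 5 treats the fixed point.

## 2. Saddle systems

We write $\operatorname{val}_{a,b}$ for $\max_a\min_b$ when this equals $\min_b\max_a$. Fix a set Z and finitely many real functions on Z, called *inputs*. Let $\mathcal F$ be a family of real functions on Z with $\sup_{F\in\mathcal F}|F(z)|<\infty$ for each z.

**Definition 1.** $\mathcal F$ is a *saddle system* with constants $d$, $C$, $\kappa<1$ and $0<\theta<1$ if every member satisfies, pointwise on Z, an equation

$$F=\operatorname{val}_{a,b}\sum_{j=1}^d\lambda_j(a,b)\,G_j,\qquad a,b\in\{0,1\}^\infty .$$

Each $G_j$ is an input or a member. The weights $\lambda_j$ are nonnegative and have sum at most κ. Each weight varies by at most $C\theta^t$ when the first t digits of a and b are fixed.

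**Definition 2.** $\mathcal F$ is a *binary system* with constants $d$ and $\kappa<1$ if every member satisfies

$$F=\max_{a\in\{0,1\}}\ \min_{b\in\{0,1\}}F^{ab},$$

where each $F^{ab}$ is a linear combination of at most d inputs and members, with nonnegative weights of sum at most κ.

**Remark 1.** Two devices will be used repeatedly.

i) In definition 1 we may let a and b range over nonempty compact subsets of a cube in $\mathbb R^m$, with weights that are Hölder continuous of exponent α. Indeed, let each group of m digits select one of the $2^m$ subcubes of half the current size. If that subcube misses the set, replace it by one that meets it. This codes the whole set and gives $\theta=2^{-\alpha/m}$.

ii) Suppose a term $c(a,b)u$ has a Hölder continuous coefficient of either sign. It is a combination of $c_0u$ and $-c_0u$ with weights $c^+/c_0$ and $c^-/c_0$. For large $c_0$, these weights and their Hölder constants are as small as we wish.

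**Lemma 1.** A saddle system is contained in a binary system with the same inputs and with constants

$$d+1\qquad\text{and}\qquad 1-\frac{(1-\kappa)(1-\theta)}{dC+1}.$$

**Proof.** Fix a member F and its equation. Let the players announce the digits of a and b in turn, with $P_1$ first. For a pair c of words of length t, let $V_c$ be the value of this game after c has been announced. It exists because the payoff is continuous. We have $V_c=\max\min V_{c'}$ over the four extensions $c'$ of c. Also $V_\emptyset=F$, because $V_\emptyset$ lies between $\max_a\min_b$ and $\min_b\max_a$.

For $t\ge1$, let $\lambda_j^c$ be the minimum of $\lambda_j$ over the continuations of c. Let $D_c$ be the maximum of $\sum_j(\lambda_j-\lambda_j^c)$ over them. Put $\lambda_j^\emptyset=0$ and $D_\emptyset=\kappa$, and define

$$\sigma_c=D_c+(1-\kappa)\theta^t,\qquad F_c=\sigma_c^{-1}\Big(V_c-\sum_j\lambda_j^cG_j\Big).$$

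Then $F_\emptyset=F$, $|F_c|\le\max_j|G_j|$, and

$$F_c=\max\min\ \sigma_c^{-1}\Big(\sum_j(\lambda_j^{c'}-\lambda_j^c)G_j+\sigma_{c'}F_{c'}\Big).$$

Since $\sum_j(\lambda_j^{c'}-\lambda_j^c)+D_{c'}\le D_c$, the weights have sum at most $1-(1-\kappa)(1-\theta)\theta^t/\sigma_c$. Finally $\sigma_c\le(dC+1)\theta^t$. The functions $F_c$, for all F and c, form the required system. □

**Lemma 2.** For any game and stopping time, the functions $W_h$ in (1) belong to a binary system on $\mathbb R^N$. Its inputs are $v(1),\dots,v(N)$ and two constants $\pm c_0$. Both $d$ and $(1-\beta)/(1-\kappa)$ are bounded in terms of the numbers of states and actions.

**Proof.** In (1), take the mixed actions as a and b. The weights of the $W_{hy}$ are bilinear and have sum β. By remark 1 ii), the reward can be written with total weight at most $(1-\beta)/2$ and Lipschitz constants at most 1. This gives a saddle system with $\kappa=(1+\beta)/2$, whose other constants depend only on the numbers of states and actions. Apply lemma 1. □

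The next two lemmas produce saddle formulas. The first is the device of Evans [7].

**Lemma 3.** Let Q be compact and convex. Let $\Psi=\operatorname{val}_{a,b}\Phi_{ab}$ on Q, with each $\Phi_{ab}$ continuously differentiable. Then, with $\xi,\eta\in Q$,

$$\Psi(z)=\operatorname{val}_{(a,\xi),(b,\eta)}\Big[\Phi_{ab}(\xi)+\int_0^1\nabla\Phi_{ab}(\xi+t(\eta-\xi))\,dt\cdot(z-\xi)\Big].$$

**Proof.** The bracket equals $\Phi_{ab}(z)$ if $\xi=z$, and also if $\eta=z$. So a saddle point $(a,b)$ at z gives the saddle point $((a,z),(b,z))$. □

**Lemma 4.** Let F be a primitive on [0,1] of a function φ with q-variation at most V, where $V>0$. Then

$$F(s)=\operatorname{val}_{a,b\in[0,1]}\big[F(\zeta(a))+\lambda(a,b)(s-\zeta(a))\big].$$

Here $\zeta:[0,1]\to[0,1]$ is Lipschitz, $\inf\varphi\le\lambda\le\sup\varphi$, and λ is Hölder continuous with exponent 1/q and constant 4V.

**Proof.** We use the standard reparametrization by variation (see [6]). Let $V(s)$ be the q-variation of φ on [0,s], and put $\omega(s)=\frac12(s+V(s)^q/V^q)$. Then ω is strictly increasing and

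$$|\varphi(s)-\varphi(s')|\le2V|\omega(s)-\omega(s')|^{1/q}.$$

Extend $\varphi\circ\omega^{-1}$ to a function ψ on [0,1] with the same Hölder bound and with values between $\inf\varphi$ and $\sup\varphi$. The function $\zeta(a)=\sup\{s:\omega(s)\le a\}$ is nondecreasing and 2-Lipschitz, and $\zeta(\omega(s))=s$. Put

$$\lambda(a,b)=\max_{[b,a]}\psi\quad\text{if }a\ge b,\qquad\lambda(a,b)=\min_{[a,b]}\psi\quad\text{if }a\le b.$$

This function has Hölder constant 2V on each of the two triangles, hence 4V on the square.

If s lies strictly between $\zeta(a)$ and $\zeta(b)$, then $\omega(s)$ lies between a and b. Therefore

$$F(\zeta(a))-F(\zeta(b))\le\lambda(a,b)(\zeta(a)-\zeta(b)).$$

So the bracket is at most F(s) when $b=\omega(s)$. It equals F(s) when $a=\omega(s)$. □

## 3. Regularity

Taking the maximum of two functions can nearly double the oscillation of the derivative. When β is near 1, one step of discounting does not compensate for this. We therefore treat many steps at once. We let the optimal choices of $P_1$ at one point meet those of $P_2$ at another, an idea familiar from Karchmer and Wigderson [9].

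**Lemma 5.** Let $\mathcal F$ be a binary system on a compact interval, with affine inputs and constants d and κ. Then every member lies in $\mathcal V_q$ for $q=C_0\log(2d)/(1-\kappa)$, where $C_0$ is an absolute constant.

**Proof.** Let $\Lambda>0$ bound the absolute slopes of the inputs. The finite number $D=\sup_F|F(s)-F(s')|$ satisfies $D\le\kappa\max\{D,\Lambda|s-s'|\}$. Hence all members are Λ-Lipschitz.

Write $G[s,s']$ for the difference quotient of G. Call G *ε-flat* on an interval if its difference quotients there differ by at most ε. Let $n(\varepsilon)$ be the least number such that, for each member, the domain can be cut into at most $n(\varepsilon)$ closed intervals on which that member is ε-flat. Thus $n(2\Lambda)=1$. Put

$$T=\lceil4/(1-\kappa)\rceil,\qquad M=(4d+4)^{T+1},\qquad L=\lceil768\log M\rceil .$$

We will prove

$$n(\varepsilon/2)\le M\cdot192^L\,n(\varepsilon).\tag{2}$$

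This suffices. It gives $n(\varepsilon)=O(\varepsilon^{-q_0})$ with $q_0=\log_2(M\cdot192^L)$, which is at most a constant times $\log(2d)/(1-\kappa)$. In particular, members have one-sided derivatives everywhere. Along any increasing sequence, at most $n(\varepsilon)$ increments of the right derivative exceed ε in absolute value. Summation over dyadic values of ε shows that its q-variation is finite for $q>q_0$.

*Step 1: the tree.* Fix $F\in\mathcal F$. Add the zero function to the inputs and give it the missing weight in every combination, so that the weights become probabilities.

A *path* starts at F. At a member G, $P_1$ chooses a, $P_2$ replies b, and a term of $G^{ab}$ is drawn according to the weights. The path ends on reaching an input, or after T moves. The resulting tree has at most M nodes. Under any strategies, the path ends at a member with probability at most $\kappa^T\le1/24$.

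Call a *optimal at s* if it maximizes $\min_bG^{ab}(s)$. Call the reply b *optimal at s* if it minimizes $G^{ab}(s)$ for the given a. Then

$$G(s)\le G^{ab}(s)\ \text{ if $a$ is optimal at }s,\qquad G(s)\ge G^{ab}(s)\ \text{ if $b$ is optimal at }s.\tag{3}$$

For each s, fix pure strategies $\pi_s$ and $\rho_s$ all of whose choices are optimal at s.

Cut the domain into at most $Mn(\varepsilon)$ intervals on which all members in the tree are ε-flat. Let I be one of them. Call an interior point of I *regular* if all the functions $G$, $\min_bG^{ab}$ and $G^{ab}$ in the tree are differentiable there. Almost every point is regular. If a and b are both optimal at a regular point s, these three functions touch at s, so

$$G(s)=G^{ab}(s),\qquad G'(s)=(G^{ab})'(s).\tag{4}$$

Call a pair of regular points $(s,s')$ *bad* if $F'(s)-F'(s')>\varepsilon/2$. We claim that there are no $192^L$ bad pairs spanning disjoint closed intervals.

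A family of closed subintervals of I without m disjoint members can be pierced by m−1 points. For finite families this is the greedy argument, and the general case follows by compactness. So the claim implies that I can be cut into at most $192^L$ intervals on which F is ε/2-flat, which proves (2).

Suppose the claim is false. Index the bad pairs $(s_i,s_i')$ from left to right by the words $i\in\{1,\dots,192\}^L$ in lexicographic order.

*Step 2: a short distant interval.* Say that an interval B *covers* a path if it contains a point at which all of $P_1$'s choices on the path are optimal, and a point at which all of $P_2$'s choices on it are optimal.

Let $Q_i$ be the average of the four path distributions given by $\{\pi_{s_i},\pi_{s_i'}\}\times\{\rho_{s_i},\rho_{s_i'}\}$. If $Q_i(\omega)>0$, every interval containing the i-th pair covers the path ω.

Draw i uniformly, and then draw ω from $Q_i$. The conditional entropy of i given ω is at least $L\log192-\log M$. By the chain rule there is a position m with

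$$H(i_m\mid i_1,\dots,i_{m-1},\omega)\ge\log192-\frac{\log M}{L}.$$

Let ν be the fraction of the 192 digits that have conditional probability zero. The entropy of that conditional distribution is at most $\log(192(1-\nu))\le\log192-\nu$. Hence $E\nu\le1/768$.

Let $B_j$ be the convex hull of the pairs whose index starts with $i_1,\dots,i_{m-1},j$. If j is uniform and independent of $(i,\omega)$, then $B_j$ fails to cover ω with probability at most 1/768.

Divide the 192 disjoint intervals $B_j$ into the 96 shortest and the 96 longest. Each short interval is separated from at least 48 long ones by at least 24 other long ones. So with probability at least $\frac12\cdot\frac14$ the distance between $B_j$ and $B_{i_m}$ is at least $24|B_j|$. This event depends only on i and j. Conditionally on it, the failure probability is at most 1/96.

We can therefore fix a bad pair $(s,s')$ and a closed interval B of positive length such that:

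i) s and $s'$ lie on the same side of B, at distance at least $24|B|$ from it;

ii) under each of the four strategy pairs, B fails to cover the path with probability at most 1/24.

We may assume that B lies on the left. Otherwise reflect the line and interchange s and $s'$.

*Step 3: comparison of slopes.* Let G be a member in the tree, and let $\xi<\xi'$ be points of B. Then $G[\xi,s]$ is a convex combination of $G[\xi,\xi']$ and $G[\xi',s]$, in which the first has weight $(\xi'-\xi)/(s-\xi)$. Hence

$$|G[\xi,s]-G[\xi',s]|\le\varepsilon\,\frac{\xi'-\xi}{24|B|}.\tag{5}$$

The same holds with $s'$ in place of s.

Follow the random path $G_0=F,G_1,\dots$ under $(\pi_s,\rho_{s'})$. Halt at its end, or just before a move that would make it uncovered. Let $\xi_t$ be the leftmost point of B at which $P_2$'s first t choices are all optimal. Let $\eta_t$ be the corresponding point for $P_1$. Both sequences start at the left end $\xi_0$ of B and are nondecreasing, so each travels a total distance of at most $|B|$. Put

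$$\Delta_t=G_t[\xi_t,s]-G_t[\eta_t,s'].$$

Suppose the move $(a,b)$ is made at $G=G_t$. Then a is optimal at s and at $\eta_{t+1}$, while b is optimal at $s'$ and at $\xi_{t+1}$. By (3),

$$G[\xi_{t+1},s]\le G^{ab}[\xi_{t+1},s],\qquad G[\eta_{t+1},s']\ge G^{ab}[\eta_{t+1},s'].$$

Since $G^{ab}$ is the conditional expectation of $G_{t+1}$, (5) gives

$$\Delta_t\le E(\Delta_{t+1}\mid\text{the path so far})+\varepsilon\,\frac{(\xi_{t+1}-\xi_t)+(\eta_{t+1}-\eta_t)}{24|B|}.$$

If we halt at an input, then $\Delta=0$, because inputs are affine. We halt at a member with probability at most 2/24, and then $\Delta\le\varepsilon$. The correction terms add up to at most $2\varepsilon/24$. Thus

$$F[\xi_0,s]-F[\xi_0,s']\le\varepsilon/6.$$

Apply the same argument under $(\pi_s,\rho_s)$ to $G_t'(s)-G_t[\eta_t,s]$, and under $(\pi_{s'},\rho_{s'})$ to $G_t[\xi_t,s']-G_t'(s')$. In these two cases the one-step inequality follows from (3), (4) and (5). We obtain

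$$F'(s)-F[\xi_0,s]\le\varepsilon/6,\qquad F[\xi_0,s']-F'(s')\le\varepsilon/6.$$

The three inequalities add up to $F'(s)-F'(s')\le\varepsilon/2$. This contradicts the choice of a bad pair. □

**Theorem 1.** There is a constant C, depending only on the numbers of states and actions, such that for all stopping times τ, all $v,w\in\mathbb R^N$ and all $x\in S$, the function

$$s\mapsto U_\tau(v+sw)(x)$$

belongs to $\mathcal V_q[0,1]$ with $q=C/(1-\beta)$.

**Proof.** If τ stops at once in x, the function is affine. Otherwise restrict the system of lemma 2 to the segment. Its inputs become affine in s, and lemma 5 applies. □

## 4. A universal game

**Definition 3.** A *gate game* has finitely many *main states*, four states $A_0,A_1,B_0,B_1$, and $m\ge2$ *gates* $Y_1,\dots,Y_m$. A *round* consists of four steps.

i) In a main state, $P_1$ moves the system to $A_0$ or $A_1$.

ii) There $P_2$ moves it to $B_0$ or $B_1$.

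iii) From there it goes to a uniformly drawn gate.

iv) In gate $Y_i$ the players choose actions k and ℓ. The reward is $\beta r_i(k,\ell)$, where $\operatorname{val}r_i=0$, and the system goes to the main state y with probability $p_i(y|k,\ell)$.

There are no other rewards. For a payoff v on the main states, the *output* of $Y_i$ is

$$u_i(v)=\operatorname{val}\Big[r_i(k,\ell)+\sum_yp_i(y|k,\ell)v(y)\Big].$$

A *plain* gate has no choices and no reward, and leads to a fixed main state y. Its output is $v(y)$.

**Lemma 6.** Consider a binary system with constants d and κ on a set Z of payoff vectors, whose inputs are the outputs of a gate game. Assign a member $F_x$ to each main state x. If

$$(2d+1)\,m\,(\beta^{-4}-1)\le1-\kappa,\tag{6}$$

then there is a nonzero stopping time, stopping only in main states, with $U_\tau v(x)=F_x(v)$ for all main states x and all $v\in Z$.

**Proof.** Put $\gamma=\beta^4$. To each input and each member we attach a stopping rule, which starts at the beginning of a round. Its value will not depend on the main state in which it starts.

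The rule for $u_i$ stops at the end of the first round that passes through $Y_i$. Its value is $\chi u_i$, where $\chi=\gamma/m+\gamma(1-1/m)\chi$. Thus $1/\chi=1+m(\gamma^{-1}-1)$.

The rule for a member F reads a and b from the states $A_a$ and $B_b$ of its first round. It then draws a term of $F^{ab}=\sum_j\lambda_jG_j$, by a discounted version of the method of Knuth and Yao [11]. Put $\lambda_j'=\lambda_j/\chi$ if $G_j$ is an input, and $\lambda_j'=\lambda_j$ otherwise. By (6) these numbers are at most 1. Expand them greedily as

$$\lambda_j'=\sum_{t\ge1}n_{tj}(\gamma/m)^t,$$

with integers $0\le n_{tj}\le m/\gamma$. Since $1-\gamma^t\le t(1-\gamma)$,

$$\sum_{t,j}n_{tj}m^{-t}\le\frac\kappa\chi+\frac{dm}\gamma\sum_tm^{-t}(1-\gamma^t)\le\kappa+(2d+1)m(\gamma^{-1}-1)\le1.$$

By Kraft's inequality there is a prefix-free set of words in the gates, in which $n_{tj}$ words of length t carry the label j. The rule records the gates visited since its start. When they form a word with label j, it hands over to the rule for $G_j$ at the end of that round. If this never happens, it never stops.

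To verify the values, assign F(v) to every history at which the rule for F starts, and $\chi u_i(v)$ to every history at which the rule for $u_i$ starts or resumes waiting. During a draw, assign the conditional expectation of the discounted value at the next hand-over. This expectation depends only on a, b and the recorded gates. So the players' later choices during a draw do not affect it, and each gate passed contributes $\operatorname{val}r_i=0$.

Discounted to the start of the rule for F, the expectation after $(a,b)$ is exactly $F^{ab}(v)$, and $F=\max_a\min_bF^{ab}$. The values at the remaining histories are obtained from (1) in at most three steps. We thus have a bounded solution of (1), which must be the true one.

Finally let τ follow the rule for $F_x$ from a main state x. On impossible paths, and from other starting states, it does not stop. □

Let $\Gamma_n$ be the gate game with n+2 main states and one plain gate for each of them. It has 2n+8 states, perfect information, at most two actions per state, and no rewards.

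**Theorem 2.** Let $U:Z\to\mathbb R^n$ be one of the following maps.

i) The operator of any n-state game and any nonzero stopping time, with $Z=\mathbb R^n$.

ii) A monotone supnorm contraction with Hölder continuous derivative, with $Z=[0,1]^n$.

iii) A nondecreasing contraction in $\mathcal V_q[0,1]$, with $n=1$ and $Z=[0,1]$.

Then there is a constant $c_0$ such that, for every β close enough to 1, the game $\Gamma_n$ has a nonzero stopping time, stopping only in main states, with

$$U_\tau(v,c_0,-c_0)(x)=Uv(x)\qquad(v\in Z,\ x=1,\dots,n).$$

In case iii) it suffices that $1-\beta\le c/q$. Here $c>0$ depends only on a bound $\kappa<1$ for the Lipschitz constant and a bound V for the q-variation of the derivative.

**Proof.** By lemma 6 it is enough to place the components of U in a binary system with inputs $v(1),\dots,v(n),\pm c_0$. In case i) this is lemma 2.

In case ii), apply lemma 3 to each component, without the variables a and b. The resulting slopes are averages of gradients. So they are nonnegative and Hölder continuous, and their sum is at most the contraction radius. Treat the constant term by remark 1 ii), and apply lemma 1.

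In case iii), choose a version φ of the derivative with $0\le\varphi\le\kappa$. Lemma 4 and remark 1 give a saddle system with constants $d=3$, $C=4V+1$, $(1+\kappa)/2$ and $\theta=2^{-1/q}$. Since $1-\theta\ge1/(2q)$, lemma 1 and condition (6) give the stated bound on β. □

Write $e_y$ for the y-th unit vector. We can now answer the question in one variable.

**Theorem 3.**

i) A function F on [0,1] has the form $F(s)=U_\tau(v+se_y)(x)$, for some game, nonzero stopping time, payoff v and states x and y, if and only if F is a nondecreasing contraction that lies in $\mathcal V_q[0,1]$ for some finite q.

ii) There is a constant $c'>0$ such that, for every β close enough to 1, the ten-state game $\Gamma_1$ has a function of this form outside $\mathcal V_{c'/(1-\beta)}$. So the order of q in theorem 1 is sharp.

**Proof.** i) Necessity follows from theorem 1 and the fact that $U_\tau$ is a monotone contraction. Sufficiency is theorem 2 iii).

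ii) Take c from theorem 2 for $\kappa=1/2$ and $V=2$. Let β be so close to 1 that $q=c/(1-\beta)\ge2$. Let φ equal $\frac12j^{-2/q}$ on $(\frac1{2j},\frac1{2j-1})$ for $j=1,2,\dots$, and let it vanish elsewhere. Its q-variation is at most $\frac12(2\sum_jj^{-2})^{1/q}\le2$, so its primitive occurs in $\Gamma_1$. Since $\sum_j1/j$ diverges, this primitive is not in $\mathcal V_{q/2}$. □

**Remark 2.** By theorem 2 ii), the derivative of $U_\tau$ along a segment can be a nowhere differentiable Weierstrass function.

On the other hand, the Hölder condition there cannot be replaced by a weaker concave modulus of continuity μ. Suppose $\mu(\delta)$ is not $O(\delta^\alpha)$ for any $\alpha>0$. Choose $\delta_j\le4^{-j}$ with $\mu(\delta_j)\ge\delta_j^{1/(2j)}$. On $[2^{-j},2^{1-j}]$ place as many adjacent tents of half-width $\delta_j$ and height $\mu(\delta_j)$ as will fit. The resulting function has modulus μ. Each interval with $j\ge q$ contributes at least 1/4 to the q-th power of its q-variation. So a small positive multiple of its primitive is a monotone contraction that occurs in no game.

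## 5. The fixed point

In section 4 two final payoffs were held constant. In a successive approximation algorithm they would be updated too, and the iterates would tend to $v_\beta$. At that point the operators satisfy a stronger condition.

**Theorem 4.** For all τ, $w\in\mathbb R^N$ and $x\in S$ there is an $s_0>0$ such that

$$s\mapsto\frac{U_\tau(v_\beta+sw)(x)-v_\beta(x)}{s}$$

extends to a function in $\mathcal V_q[0,s_0]$. Here $q=C/(1-\beta)$, where C depends only on the numbers of states and actions.

**Proof.** We may assume $\|w\|\le1$. For a history h ending in x, put $H_h(s)=(W_h(v_\beta+sw)-v_\beta(x))/s$. Since $W_h(v_\beta)=v_\beta(x)$, we have $|H_h|\le1$. If τ stops at h, then $H_h$ is the constant $w(x)$. Otherwise

$$H_h(s)=\operatorname{val}\Big[D/s+\beta\sum_yP_yH_{hy}(s)\Big].\tag{7}$$

Here $P_y$ is the matrix with entries $p(y|x,k,\ell)$. The matrix D has entries $r(x,k,\ell)+\beta\sum_yp(y|x,k,\ell)v_\beta(y)-v_\beta(x)$, and its value is 0.

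An optimal mixed action f of $P_1$ in (7) satisfies $f^TD\ge-2s$ componentwise. We use Hoffman's theorem [8]: the distance from a point to the solution set of a solvable system of linear inequalities is at most a constant times the largest violation, and the constant depends only on the coefficient matrix.

The system $0\le z\le f$, $z^TD\ge0$ has the solution $z=0$. Hence it has a solution with $\|f-z\|_1\le s/s_0$, where $s_0>0$ can be chosen common to all states and both players. For $\sigma=s/s_0\le1$ it follows that

$$f=(1-\sigma)f_0+\sigma f_1,$$

where $f_0$ is optimal in D and $f_1$ is a mixed action. Likewise an optimal action of $P_2$ has the form $g=(1-\sigma)g_0+\sigma g_1$.

Let $a=(f_0,f_1)$ and $b=(g_0,g_1)$ range over all such pairs. Define f and g by these formulas, and put

$$\Phi_{ab}(\sigma,z)=f^T\Big[\frac{D}{s_0\sigma}+\beta\sum_yP_yz_y\Big]g .$$

Because $f_0^TDg_0=0$, this is given by a polynomial in all its variables. The optimal actions of (7) are available, so $H_h=\operatorname{val}_{a,b}\Phi_{ab}(\sigma,(H_{hy})_y)$.

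Apply lemma 3 on $[0,1]\times[-1,1]^N$. The resulting weights of the $H_{hy}$ are nonnegative and have sum β. Their Lipschitz constants depend only on the numbers of states and actions. The remaining part is affine in σ, and remark 1 ii) expresses it with total weight at most $(1-\beta)/2$ and Lipschitz constants at most 1.

By lemma 1, the $H_h$ belong to a binary system on $(0,s_0]$ with affine inputs and with constants as in lemma 2. Its members are uniformly Lipschitz, by the first lines of the proof of lemma 5. So the system extends to $s=0$, and lemma 5 applies. □

**Definition 4.** Let U be a map into $\mathbb R^n$, defined near $0\in\mathbb R^n$, with $U0=0$. It is *generated* if there are a game whose states include $1,\dots,n$, and a nonzero τ stopping only in those states, such that $U_\tau v(x)=Uv(x)$ for $x\le n$ and v near 0.

For such a τ, the final payoffs in the other states are irrelevant. So near 0 the iterates of U are exactly the successive approximations of the game in the states $1,\dots,n$.

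**Theorem 5.** Let U be defined near 0, with $U0=0$.

i) Let $n=1$, and let the one-sided derivatives of U at 0 exist and lie in (0,1). Then U is generated if and only if, for some q and $s_0>0$, the function $U(s)/s$ has extensions in $\mathcal V_q[-s_0,0]$ and in $\mathcal V_q[0,s_0]$.

ii) Let n be arbitrary. If U has Hölder continuous second derivatives, and its Jacobian at 0 has positive entries and row sums below 1, then U is generated.

**Proof.** Suppose U is generated, with $n=1$. Both 0 and $v_\beta(1)$ are fixed points of the contraction induced by $U_\tau$ in state 1. So $v_\beta(1)=0$, and theorem 4 with $w=\pm e_1$ gives the necessity in i).

For the constructions, we first write each component F of U, near 0, as

$$F(v)=\operatorname{val}_{a,b}\Big[\sum_i\lambda_iv_i+\sum_{i,j}\lambda_{ij}v_iv_j\Big].\tag{8}$$

The coefficients are to be Hölder continuous functions of a and b on compact sets, with $\lambda_i\ge\delta$ and $\sum_i\lambda_i\le1-2\delta$ for some $\delta>0$.

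In case ii), let a and b range over a small cube around 0. Use Kergin's interpolation polynomial [10] at $0,a,b$:

$$\int_0^1F'(ta)v\,dt+\int_0^1\!\!\int_0^tF''(ta+u(b-a))[v,v-a]\,du\,dt .$$

At $v=a$ it equals F(a). At $v=b$ the inner integral is $F'(tb)b-F'(ta)b$, so it equals F(b). Hence $a=b=v$ is a saddle point. The linear coefficients are close to $F'(0)$ if the cube is small.

In case i), put $H(s)=U(s)/s$. Choose δ so that both one-sided limits of H at 0 lie in $(\delta,1-2\delta)$. Apply lemma 4, after rescaling, to H on $[0,s_0]$ and multiply by s. Apply it to $-H$ on $[-s_0,0]$ and multiply by $-s$. The affine functions in lemma 4 meet the graph and have bounded slopes. So for small $s_0$ we obtain formulas of the form (8) on the two sides.

To join them, let each player also choose a sign. If the signs agree, use the formula for that side. Use $(1-2\delta)s$ for the signs $(+,-)$, and $\delta s$ for $(-,+)$. Since $\delta\le H\le1-2\delta$ near 0, each player guarantees U(s) by choosing the sign of s. This proves (8).

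Now take a gate game with main states $0,1,\dots,n$, final payoff $v_0=0$, and plain gates for $1,\dots,n$. Fix $K>0$. For all $i,j\in\{1,\dots,n\}$ and both signs, add a gate with actions $k,\ell\in\{-1,1\}$ and

$$r(k,\ell)=\mp\frac{k\ell}{K(2n+2)^2},\qquad p(y|k,\ell)=\frac{2+k(1_{y=i}-1_{y=0})+\ell(1_{y=j}-1_{y=0})}{2n+2}.$$

Mixed actions amount to $k,\ell\in[-1,1]$. If $c\ne0$ and $|X|,|Y|\le|c|$, the payoff

$$ck\ell+kX+\ell Y=c(k+Y/c)(\ell+X/c)-XY/c$$

has value $-XY/c$. So $\operatorname{val}r=0$, and near 0 the output of this gate is $\bar v\pm Kv_iv_j$, where $\bar v=\sum_yv_y/(n+1)$.

Give these outputs the weights $\lambda_{ij}^\pm/K$. For large K their sum ν is at most δ. Give $v_i$ the weight $\lambda_i-\nu/(n+1)\ge0$. This combination equals the bracket in (8), and its total weight is at most $1-\delta$.

Lemmas 1 and 6 now give a stopping time that realizes U near 0, for β close enough to 1. Wherever it stops in state 0, let it continue forever instead. This does not change the value, since the game without stopping has value 0. □

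**Remark 3.** The map $s/2+s^2$ is generated. The map $s/2+|s|^{3/2}$ is not, although by theorem 2 the same singularity occurs away from the fixed point.

Simultaneous moves are essential in theorem 5, in contrast with theorem 2 i). With perfect information, the matrix D in (7) is a single row or column. Actions with a nonzero entry are then never optimal for small s. Hence $U_\tau$ is affine on an initial segment of every ray from $v_\beta$.

## 6. Some final remarks

Lemma 5 does not need a finite state space. Consider a discounted game with countably many states and with uniformly bounded numbers of actions and successors per state. Let the rewards be $r+sr'$, with r and $r'$ bounded and $0\le s\le1$. As in lemma 2, the values of the states belong to a binary system, now with inputs $\pm c_0$ and $\pm c_0s$. So each value lies in $\mathcal V_q$ as a function of s, with q of order 1/(1−β).

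The descriptions in theorems 3 i) and 5 i) are complete for the one-variable cases stated there. In several variables we have necessary conditions (theorems 1 and 4) and sufficient conditions (theorems 2 and 5 ii)), but no intrinsic characterization. We have also not determined the germs with slope 0 at the fixed point, or the best constant in theorem 1.
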